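# Learning Callback Typestates by Graph Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A callback typestate is a finite automaton that records which calls a component accepts and which callbacks it sends. Radhakrishna et al. (ICSE 2018) showed that it can be learned by testing under three assumptions: the interface is deterministic, quiescence is observable, and a bound $B$ is known on the length of the tests needed to tell states apart. Their argument runs the L\* algorithm against a purpose-built equivalence oracle.

We give a short, self-contained proof that uses neither. Following a classical idea, we name each state by its replies to the tests of length $B$, which turns learning into a graph search. Under the same assumptions, a typestate with $n$ states and $k$ callins is learned with $n(k+1)^{B+1}$ membership queries.

The count printed in the original theorem, $O(kn^3+nk^B)$, is false as a uniform bound: three-state typestates with $B=1$ can require $k^2-1$ queries. Our count replaces it. It is optimal up to a constant factor when $k,B\ge1$, $n\ge4B$, and the number of callbacks is unrestricted.

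## 1 Introduction

A client drives an asynchronous component through *callins*, and the component responds later through *callbacks*. The permitted orders of these events form its *callback typestate*. The DroidStar paper of Radhakrishna et al. [1] infers such typestates from tests, called membership queries. Our goal is to simplify the proof of its main result, the learning theorem of [1, Section 4.4].

**Distinguisher bounds.** The theorem concerns a deterministic interface with observable quiescence. It assumes a known *distinguisher bound* $B$: any two states respond differently to some input word of length at most $B$. The argument in [1] has four stages:

1. Translate the interface into a Mealy machine.
2. Invoke the correctness and complexity theorem for L\*, including its analysis of counterexamples.
3. Answer the equivalence queries of L\* by a testing algorithm, whose correctness is a separate theorem [1, Theorem 4.4].
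4. Translate the learned machine back.

**Approach.** The distinguisher bound says that a state is determined by its replies to the words of length $B$. This table of replies is therefore a name for the state, and the learner can read it by testing. A graph whose vertices have readable, distinct names can be copied by traversing it. The learner never makes a conjecture, so there is nothing to check or repair. Naming states by experiments is an old idea [2–6], and Section 7 describes what we take from that work.

**Results.** Under the assumptions above, the traversal learns an $n$-state typestate with $k$ callins using $n(k+1)^{B+1}$ queries (Theorem 1). This is the budget that [1] allows for a single equivalence query on an $n$-state hypothesis. The whole proof is in Section 4, and it cites no other result.

Our statement departs from the printed one in its query count. The count in [1] is $O(kn^3+nk^B)$, although the equivalence oracle used there is already charged a factor $(k+1)^{B+1}$. No learner achieves the printed count uniformly in $n$, $k$ and $B$. Section 6 proves this and gives conditions under which the printed count does follow from Theorem 1.

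**Contributions.** (a) We prove the learning theorem without L\*, equivalence queries or counterexample analysis. (b) We give a short proof of the equivalence-oracle theorem of [1], although (a) does not need it. (c) We correct the query count, with a matching lower bound for $k,B\ge1$, $n\ge4B$ and unrestricted callbacks.

## 2 Illustrative Example

Consider the `AsyncTask` typestate drawn in [1, Figure 3]. A test can call `execute`, call `cancel`, or wait for a callback. The table shows the reply of each state, where $\lambda$ means that a callin is accepted.

| State | `execute` | `cancel` | wait |
|---|---|---|---|
| Start | $\lambda$ | $\lambda$ | quiet |
| Running | err | $\lambda$ | `onPostExecute` |
| Cancelling | $\lambda$ | $\lambda$ | `onCancelled` |
| Cancelling′ | err | $\lambda$ | `onCancelled` |
| Completed | err | err | quiet |

The rows are distinct, so $B=1$ and each row names its state. To learn where `execute` leads from Start, run three tests, each consisting of `execute` and one more input. Their last replies are (err, $\lambda$, `onPostExecute`), the name of Running. Nine tests reveal all edges leaving a state, and 45 tests reveal the automaton.

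## 3 The Callback Typestate Learning Problem

### 3.1 Definitions and Problem Statement

**Interface automata.** Fix disjoint finite sets $\Sigma_i$ of callins and $\Sigma_o$ of callbacks. An *interface automaton* $\mathsf A$ is a finite directed graph with an initial state $q_\iota$ and with edges labelled by $\Sigma_i\cup\Sigma_o$. The *traces* of a state are the label sequences of the paths that start there. We write $\mathrm{Traces}(\mathsf A)$ for the traces of $q_\iota$.

A state has at most one outgoing edge with each label. This convention is implicit in [1], whose proof uses $n$ as the size of a deterministic machine. Unreachable states are discarded.

**Problem statement.** The behaviors of an interface are the traces of an unknown automaton $\mathsf A$. By testing the interface, the learner must produce an automaton with the same traces.

### 3.2 Assumptions and Queries

We use the assumptions of [1].

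> **Assumption 1 (determinism).** Each state has at most one outgoing callback edge.

> **Assumption 2 (observable quiescence).** A test may use an extra input $\mathsf{wait}$, which delivers the pending callback or reports that there is none.

Put $\tilde\Sigma=\Sigma_i\cup\{\mathsf{wait}\}$, $k=|\Sigma_i|$ and $K=k+1$. In state $q$, inputs act as follows.

| Input | Edge leaving $q$ | Reply | Effect |
|---|---|---|---|
| callin $a$ | $q\xrightarrow{a}q'$ | $\lambda$ | move to $q'$ |
| callin $a$ | none labelled $a$ | $\mathsf{err}$ | all later replies are $\mathsf{err}$ |
| $\mathsf{wait}$ | $q\xrightarrow{o}q'$ with $o\in\Sigma_o$ | $o$ | move to $q'$ |
| $\mathsf{wait}$ | no callback edge | $\mathsf{quiet}$ | stay in $q$ |

Let $\mathrm{Out}(q,w)$ be the sequence of replies to $w\in\tilde\Sigma^*$ from $q$. A *membership query* on $w$ returns $\mathrm{Out}(q_\iota,w)$. These are the queries counted in [1, Section 4]. A word *leads to* $q$ if its run from $q_\iota$ has no error and ends in $q$.

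> **Assumption 3 (distinguisher bound).** The learner knows a number $B$ such that any two distinct states $q,q'$ satisfy $\mathrm{Out}(q,w)\ne\mathrm{Out}(q',w)$ for some $w$ with $|w|\le B$.

In [1] this bound is imposed on the minimal machine. To pass to our formulation, merge the states of $\mathsf A$ that have the same traces, which can only decrease $n$.

## 4 Learning Callback Typestates using Graph Search

### 4.1 From States to Names

The *name* of a state $q$ is the table
$$w\mapsto \mathrm{Out}(q,w),\qquad w\in\tilde\Sigma^B .$$
For an input word $u$, let $\mathrm{Name}(u)$ be the table that maps each $w\in\tilde\Sigma^B$ to the last $B$ replies to the query $uw$. We use two facts.

- **Names are distinct.** A word that separates two states still separates them when padded to length $B$.
- **Names are readable.** If $u$ leads to $q$, then $\mathrm{Name}(u)$ is the name of $q$, by definition.

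### 4.2 The Search Algorithm

Algorithm 1 builds a graph whose vertices are names. For each name $s$ that it finds, it stores an input word $R(s)$.

**Algorithm 1.** Learning by graph search.

```
1  s0 ← Name(ε);  R(s0) ← ε;  worklist ← {s0}
2  while the worklist is not empty:
3      remove a name s from the worklist
4      for each input a (a callin or wait):
5          query R(s)·a·w for every input word w of length B
6          r ← the reply to this a;  t ← Name(R(s)·a)
7          if r is neither err nor quiet:
8              add an edge s → t, labelled a if r = λ and r otherwise
9              if R(t) is undefined:  R(t) ← R(s)·a;  add t to the worklist
10 return the graph, with initial state s0
```

### 4.3 Putting It All Together

**Theorem 1.** *Let $\mathsf A$ be an interface automaton with $n$ states and $k$ callins that satisfies Assumptions 1–3 with bound $B$. Algorithm 1 returns an isomorphic copy of $\mathsf A$, using at most $n(k+1)^{B+1}$ membership queries. It does not need to know $n$.*

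*Proof.* Since names are distinct, we may identify each state with its name. We maintain the invariant that $R(s)$ leads to $s$. It holds after line 1.

Suppose that $s$ is removed from the worklist. By the table in Section 3.2, the inputs $a$ that pass line 7 correspond one-to-one to the edges leaving $s$, and line 8 uses the label of that edge. The word $R(s)a$ leads to the endpoint of the edge. Since names are readable, this endpoint is $t$. Thus line 8 adds exactly the edges leaving $s$, and line 9 preserves the invariant.

The algorithm is therefore an ordinary traversal of $\mathsf A$ from $q_\iota$: it processes every state once and copies its outgoing edges. Each state costs $K\cdot K^B$ queries. Line 1 costs nothing extra, because its words are prefixes of the queries for $s_0$, which can be asked first. ∎

**Remark (a less informative oracle).** The oracle of [1, Section 3.1] answers a failing test only with $\bot$. To allow for this, query $R(s)v$ for all $v$ with $1\le|v|\le B+1$. The shortest failing prefix locates the first error, and the preceding prefix supplies the earlier replies. The cost less than doubles, since $K+\dots+K^{B+1}<2K^{B+1}$ for $k\ge1$. For $k=0$, no test fails.

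## 5 Answering Equivalence Queries

Theorem 1 asks no equivalence queries. The oracle of [1] is still useful for checking a given model, so we prove its correctness too.

A *Mealy machine* over $\tilde\Sigma$ has finitely many states, one of them initial. It assigns a successor $\delta(q,a)$ and a reply $\mathrm{Out}(q,a)$ to each state $q$ and input $a$. Let $\mathsf M^*$ be the machine that answers membership queries. Let $\mathsf M$ be a hypothesis whose set of reachable states is $Q$.

**Equivalence algorithm.** Algorithm 2 of [1] chooses a shortest word $R(q)$ reaching each $q\in Q$. For each $q$ and $a$, with $q'=\delta(q,a)$, it makes two checks.

1. The last reply of $\mathsf M^*$ to $R(q)a$ must be $\mathrm{Out}(q,a)$. Otherwise it returns $R(q)a$.
2. For every $v$ with $|v|\le B$, the last $|v|$ replies of $\mathsf M^*$ to $R(q)av$ and to $R(q')v$ must agree. Otherwise it returns the first word if $\mathsf M$ is wrong on it, and the second word if not.

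If every check passes, it returns Correct. (The pseudocode in [1] repeats the last input in the first check. We follow the accompanying prose.)

**Theorem 2** ([1, Theorem 4.4]). *Suppose that any two distinct states of $\mathsf M^*$ are separated by a word of length at most $B$. If the algorithm returns a word, the two machines disagree on it. If it returns Correct, they agree on all words. With answers reused, it needs at most $|Q|K^{B+1}$ membership queries.*

*Proof.* A word returned by the first check is plainly a counterexample. In the second check, the replies of $\mathsf M$ to both words end in $\mathrm{Out}(q',v)$. If that check fails, $\mathsf M$ is therefore wrong on one of them.

Suppose that all checks pass, and let $f(q)$ be the state of $\mathsf M^*$ reached by $R(q)$. The first check gives $\mathrm{Out}^*(f(q),a)=\mathrm{Out}(q,a)$. The second check and the distinguisher bound give $\delta^*(f(q),a)=f(\delta(q,a))$. The map $f$ preserves the initial state, whose word is $\epsilon$. By induction on length, the machines agree on every word.

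Every tested word is a prefix of some $R(q)w$ with $q\in Q$ and $|w|=B+1$. These $|Q|K^{B+1}$ queries supply all the answers. ∎

## 6 How Many Queries Are Necessary

This section justifies our change to the printed count. We hide one extra trace in a known automaton, so that each query can try only one hiding place.

**Theorem 3.** *Let $k,B\ge1$ and $n>2B$, and put*
$$N=(n-2B)\,k^2(k+1)^{B-1}.$$
*There is a family of automata with $k$ callins, $n-2B+1$ callbacks and at most $n$ states, all satisfying Assumptions 1–3 with bound $B$, with the following property. If a learner uses at most $T$ queries on each member and learns each with probability at least $\rho$, then $T\ge\rho N-1$.*

*Proof.* Put $m=n-2B$. Take callbacks $o_0,\dots,o_m$, and let $\Gamma=\Sigma_i\cup\{o_0\}$.

*The family.* The base automaton $\mathsf A_0$ has states $q_1,\dots,q_m,c_1,\dots,c_B$ and starts in $q_1$. Writing $q_{m+1}$ for $c_B$, its edges are
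$$q_j\xrightarrow{o_j}q_{j+1},\qquad q_j\xrightarrow{a}c_1,\qquad c_\ell\xrightarrow{\gamma}c_{\ell+1}$$
for $1\le j\le m$, $a\in\Sigma_i$, $1\le\ell<B$ and $\gamma\in\Gamma$.

A *key* is a word
$$x=o_1\cdots o_{j-1}\,a\,\gamma_1\cdots\gamma_B,$$
where $1\le j\le m$, all $\gamma_\ell$ lie in $\Gamma$, and both $a$ and $\gamma_B$ are callins. There are $N$ keys, and none is a trace of $\mathsf A_0$.

To obtain $\mathsf A_x$, add states $p_1,\dots,p_B$ and redirect the $a$-edge of $q_j$ to $p_1$. For $\ell<B$, send $p_\ell$ to $p_{\ell+1}$ on $\gamma_\ell$, and to $c_{\ell+1}$ on every other letter of $\Gamma$. Give $p_B$ the single edge $p_B\xrightarrow{\gamma_B}c_B$.

The traces of $c_\ell$ are $\Gamma^{\le B-\ell}$, and those of $p_\ell$ are $\Gamma^{\le B-\ell}\cup\{\gamma_\ell\cdots\gamma_B\}$. Hence
$$\mathrm{Traces}(\mathsf A_x)=\mathrm{Traces}(\mathsf A_0)\cup\{x\}.$$

*The assumptions hold.* Each state has at most one callback edge. The input $\mathsf{wait}$ separates each of $q_1,\dots,q_m$ from every other state. It also separates every state from the error state of the Mealy machine used in [1].

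The remaining $2B$ states have distinct trace sets, because $|\Gamma|\ge2$. All their traces have length at most $B$. Given two of these states, take a trace of exactly one of them and replace each $o_0$ by $\mathsf{wait}$. The resulting input word separates the two.

*A query tries at most one key.* The two trace sets differ only in $x$, which ends in a callin. So a query has different answers on $\mathsf A_0$ and $\mathsf A_x$ only if, at its first error on $\mathsf A_0$, the trace executed so far followed by the rejected callin equals $x$. For a given query this holds for at most one key.

*Counting.* Fix the learner's random choices and run it on $\mathsf A_0$ for at most $T$ queries. For all but at most $T$ keys $x$, its run on $\mathsf A_x$ is identical. The common output of those runs is correct for at most one key. The learner thus succeeds on at most $T+1$ keys. Averaging over the random choices gives $\rho N\le T+1$. ∎

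**The printed count fails.** Take $n=3$, $B=1$ and $\rho=1$. Theorem 3 requires $k^2-1$ queries, whereas $kn^3+nk^B=30k$. The example also applies to the callin-only oracle of [1, Section 3.1]: a key is then a pair of callins, and only a query for that pair reveals it.

**The corrected count is tight.** If $n\ge4B$, then $n-2B\ge n/2$. Since also $k\ge K/2$, we get $N\ge nK^{B+1}/8$. In this range, Theorem 1 implies every valid worst-case bound in terms of $n$, $k$ and $B$, up to a constant factor.

**When the printed count holds.** Theorem 1 gives the printed count in each of two cases.

- The alphabet is fixed and $\mathsf{wait}$ is counted among its inputs. Then $nK^{B+1}=O(nK^B)$, and the cubic term is unnecessary.
- We have $k\ge1$ and $K^B=O(n^2)$. Then $nK^{B+1}=O(kn^3)$. This covers the regime reported in [1], where $B\le2$ and the alphabet has size $O(n)$.

## 7 Related Work

Identifying states by experiments goes back to Moore [2]. Gold [3] reconstructs a machine from the responses of its states to a characterizing set of tests. The distinguisher bound is classically called the degree of distinguishability, and Trakhtenbrot and Barzdin [4] use it in black-box identification.

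The closest algorithms are the $k$-quotient inference of Groz, Li, Petrenko and Shahbaz [5] and its extension to arbitrary test sets [6]. They explore a system while merging states that answer the chosen tests alike. Algorithm 1 is the case in which distinct states are never merged, so no quotient has to be analyzed. It can also be viewed as the table-closing loop of L\* [7], started with all words of length $B$ as experiments. We claim no novelty for this search. Our contribution is to show that, run directly on the interface automaton, it proves the learning theorem of [1] by itself, and to settle the query count.

The proof in [1] combines L\* for Mealy machines [7, 8] with the treatment of asynchronous outputs by Aarts and Vaandrager [9], from which the query model derives. Later learners, such as $L^\#$ [10] and its error-aware variants [11], could replace L\* there. They would still need counterexample processing and an equivalence oracle.

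The proof of Theorem 2 follows the bisimulation arguments for the W-method [12, 13] given by Moerman [14] and by Kruger, Junges and Rot [15]. Those arguments first show that the tests reach every state of the target. That step is unnecessary here, because the separating words work for the target itself. Theorem 3 adapts the combination-lock method of Moore [2], Vasilevskii [12] and Angluin [16] so that it respects a prescribed distinguisher bound.

## 8 Conclusion

For a deterministic interface with observable quiescence, a known distinguisher bound gives every state a name that tests can read. One traversal then recovers the callback typestate with $n(k+1)^{B+1}$ queries. For $k,B\ge1$, $n\ge4B$ and unrestricted callbacks, improving this worst case by more than a constant factor requires further assumptions about the interface.
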